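\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Minimax conditional quantile estimation for stochastic codes with smooth paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate a conditional quantile of a stochastic code $Y=g(X,\varepsilon)$ from $n$ independent runs with hidden seeds. For each seed, the output is an $s$-H\"older function of the input in $[0,1]^d$, with $s\ge1$. No regularity in the seed is assumed. The quantile function is then only Lipschitz, however large $s$ is, so that classical theory gives the integrated squared error $n^{-2/(2+d)}$. We prove that the minimax error is, up to logarithmic factors, $n^{-\rho}$ with
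\[
\rho=\min\Big\{\frac{2s}{2s+d},\ \frac{(d+1)s-(d-1)}{2ds-(d-1)}\Big\}.
\]
The quantile can thus be learned as fast as an $s$-smooth function up to a threshold slightly above $s=d/2$. Beyond it the rate saturates, between $n^{-1/2}$ and $n^{-1/2-1/(2d)}$. The rate is attained, without knowing $s$, by a Robbins--Monro iteration with a nonlinear multiscale smoother. We also bound the error for any class of paths in terms of its metric entropy.

\medskip
\noindent\textbf{Keywords:} stochastic code, conditional quantile, minimax rate, Robbins--Monro algorithm, curse of dimensionality.
\end{abstract}

\section{Introduction}

A stochastic code is a simulator whose output
\[
Y=g(X,\varepsilon)\in\R
\]
depends on an input $X$ and on an independent random seed $\varepsilon$. We observe $n$ independent copies of $(X,Y)$. The seeds are hidden and each is used once. For a level $\alpha\in(0,1)$, the object to be learned is the function
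\[
\theta^*(x):=\inf\{y:F(x,y)\ge\alpha\},\qquad\text{where }F(x,y):=\P\big(g(x,\varepsilon)\le y\big).
\]
We refer to \cite{review} for a survey of the methods in use.

Labopin-Richard, Gamboa, Garivier and Stenger \cite{source} localize the Robbins--Monro algorithm \cite{rm} by nearest neighbors. For inputs in $\R^d$, they bound its pointwise and integrated squared errors by $n^{-1/(1+d)+\eta}$, with $\eta>0$ arbitrarily small. They note the curse of dimensionality in this rate and raise the question of lower bounds. The classical remedy for the curse is smoothness: if $\theta^*$ is $s$-H\"older, it can be estimated at Stone's rate $n^{-2s/(2s+d)}$ \cite{stone82,chaudhuri}.

What one knows about a simulator is often of another kind. Once the seed is fixed, the code is a deterministic model, and its \emph{path} $x\mapsto g(x,\varepsilon)$ is smooth. The conditional mean inherits this smoothness. The conditional quantile does not, because paths cross. Even when all the paths are affine, $\theta^*$ may be no better than Lipschitz, and linear smoothing cannot estimate $F(\cdot,y)$ faster than $n^{-2/(2+d)}$ (Proposition~\ref{prop}). This suggests that smooth paths do not protect a quantile from the curse of dimensionality.

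We show that they do, and we determine by how much. For $s$-H\"older paths, Stone's rate is attained up to an explicit threshold $s_d>d/2$, although the target does not have the corresponding smoothness. Above $s_d$ a second exponent takes over, which has no counterpart for the mean. In particular the integrated squared error is at most $n^{-1/2}$, up to logarithms, as soon as $s\ge d/2$.

Local methods for conditional quantiles \cite{stone77,bg,chaudhuri} and recent minimax studies of conditional laws \cite{ktg,pmk} rely on the regularity in $x$ of the quantile or of the law itself. In \cite{cfg}, quantile bounds are derived from a fitted neural generator. To our knowledge, the minimax rate under regularity of the paths alone was not known. The closest results concern affine paths. There $F(\cdot,y)$ is a mixture of indicators of half-spaces, so Barron's theory \cite{barron} applies, and the sharp entropy of such mixtures \cite{sx} leads to the exponent $(d+1)/(2d+1)$ for the regression of $\one_{Y\le y}$ on $X$. The optimal exponent in this case turns out to be $(d+1)/(2d)$.

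\subsection*{The algorithm}

We split the sample into $I\asymp\log n$ blocks and run a Robbins--Monro iteration on whole functions:
\begin{equation}\label{algo}
\theta_0=0,\qquad \theta_{i+1}=\Pi\big(\theta_i-L^{-1}(\widehat F_i-\alpha)\big),\qquad \widehat\theta:=\theta_I .
\end{equation}
Here $L$ bounds the conditional densities, $\Pi$ is the projection on a convex set containing $\theta^*$, and $\widehat F_i$ is an estimate of $x\mapsto F(x,\theta_i(x))$ computed from a fresh block.

Write $t=\theta_i$. To obtain $\widehat F_i$, we cut the response $\one_{Y\le t(X)}$ into \emph{layers} of widths $w=1,\frac12,\frac14,\dots$ The layer of width $w$ essentially involves only the outputs within distance $w$ of $t(X)$, so its variance is $O(w)$. Each layer is regressed on $X$ in two ways:
\begin{itemize}
\item by least squares on piecewise polynomials, which suits wide layers;
\item by a weighted $\ell^1$-constrained fit on a dictionary made of pieces of possible paths, which suits thin layers.
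\end{itemize}
One fit per layer is selected by hold-out, and the selected fits are added. Appendix~\ref{app:est} gives the full definition.

Several ingredients come from elsewhere. Telescoping sums of smoothed indicators are used in multilevel Monte Carlo \cite{gnr}, and the fact that only realizations near the threshold matter underlies selective refinement \cite{ehm}. Decomposing a convex hull along a chain of nets is the method of \cite{ckp}. Our lower bound uses the link between random coefficients and the Radon transform \cite{bfh,hkm}.

Section~\ref{sec:main} states the upper and lower bounds. Section~\ref{sec:ex} treats examples. All proofs are in Appendix~\ref{app:proofs}, and Appendix~\ref{app:const} lists the parameters.

\section{Main results}\label{sec:main}

\subsection{Notation}

The inputs lie in a known probability space $(\mathcal X,\lambda)$, and $\|\cdot\|$ is the norm of $L^2(\lambda)$. When $\mathcal X=[0,1]^d$, $\lambda$ is Lebesgue measure and $|x|=\max_i|x_i|$. The risk of an estimator is $\E\|\widehat\theta-\theta^*\|^2$. The seed takes its values in an arbitrary space, and $\varepsilon\mapsto g(\cdot,\varepsilon)$ is Borel for the uniform norm. We often write $g(x)$ for $g(x,\varepsilon)$. The letters $c,C$ denote positive constants, which may change from line to line and depend only on the parameters named in the theorem at hand.

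A constant $L\ge1$ is given, and three assumptions are in force throughout.

\medskip
\textbf{Assumption A1.} The law of $X$ has a density with respect to $\lambda$, with values in $[1/L,L]$.

\medskip
\textbf{Assumption A2.} For every $x$, the variable $g(x,\varepsilon)$ has a density bounded by $L$.

\medskip
\textbf{Assumption A3.} For all $x$ and $y$, $\ |F(x,y)-\alpha|\ge L^{-1}\min(|y-\theta^*(x)|,1)$.

\medskip
\noindent Assumption A3 identifies the quantile, like the inequality in \cite[Lemma 1]{source}. The densities in A1 and A2 are unknown and need not be continuous.

\subsection{Rate of convergence for an arbitrary class of paths}

The first result uses no geometry on the input space.

\medskip
\textbf{Assumption A4.} All the paths belong to a known class $\mathcal F$ of functions bounded by $L$. There are $V\ge1$ and $D\ge2$ such that, for every $a\in(0,1]$, the class $\mathcal F$ has an $a$-net for the uniform norm with at most $\exp(Va^{-D})$ elements.

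\begin{theorem}\label{thm:gen}
Under Assumptions A1--A4, Algorithm \eqref{algo} satisfies, for all $n\ge2$,
\[
\E\|\widehat\theta-\theta^*\|^2\le C\,(\log n)^4\Big(\frac Vn\Big)^{2/(2+D)},
\]
where $C$ depends only on $L$ and $D$.
\end{theorem}

\textbf{Comments on the rate.} This is the usual rate for estimating a regression function that \emph{belongs} to $\mathcal F$. The quantile is learned at the same speed although it need not lie in $\mathcal F$, or even in its closed linear span. A class whose entropy exponent is smaller than $2$ satisfies A4 with $D=2$ and gets the rate $n^{-1/2}$. For instance, the affine functions on $[0,1]^d$ bounded by $L$ satisfy A4 with $D=2$ and $V=2L(d+1)$. This gives $(\log n)^4\sqrt{d/n}$, with a constant free of $d$. The statement would be false for any $D<2$, by Theorem~\ref{thm:low} below applied to affine paths in large dimension.

\subsection{Minimax rate for H\"older paths}

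Now let $\mathcal X=[0,1]^d$ and $s\in[1,\infty]$.

\medskip
\textbf{Assumption A5.} If $s<\infty$, put $r=\lceil s\rceil-1$. The partial derivatives of orders $0,\dots,r$ of every path are bounded by $L$, and those of order $r$ are $(s-r)$-H\"older with constant $L$. The symbol $s=\infty$ stands for \emph{affine} paths whose values and partial derivatives are bounded by $L$.

\medskip
\noindent Let $\mathcal G(s,d,L)$ be the set of models satisfying A1, A2, A3 and A5. With the convention $1/\infty=0$, set
\[
\kappa:=\frac{d-1}{s},\qquad \rho_1:=\frac{2}{2+d/s},\qquad \rho_2:=\frac{d+1-\kappa}{2d-\kappa},\qquad \rho:=\min(\rho_1,\rho_2).
\]

\begin{theorem}\label{thm:up}
Fix an integer $q\ge1$. Algorithm \eqref{algo}, tuned with $(n,d,q,L,\alpha)$ only, satisfies for every $s\in[1,q+1]\cup\{\infty\}$ and all $n\ge2$
\[
\sup_{\mathcal G(s,d,L)}\E\|\widehat\theta-\theta^*\|^2\le C\,(\log n)^{d+4}\,n^{-\rho},
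\]
where $C$ depends only on $(s,d,q,L)$.
\end{theorem}

\begin{theorem}\label{thm:low}
Let $s\in[1,\infty]$. There are $L_0$, $N_0$ and $c>0$, depending only on $(s,d,\alpha)$, such that for $L\ge L_0$ and $n\ge N_0$ every estimator $\widetilde\theta$ satisfies
\[
\sup_{\mathcal G(s,d,L)}\E\|\widetilde\theta-\theta^*\|^2\ge c\,\frac{n^{-\rho}}{\log n}.
\]
This holds even if $X$ is known to be uniform.
\end{theorem}

\textbf{Sketch of proof.} The exponent $\rho_1$ is the cost of resolving the paths to the final accuracy. We explain $\rho_2$, ignoring logarithms.
\begin{itemize}
\item[1)] The layer of width $w$ varies at scale $w$ in $x$, and its noise variance is $w$. A linear fit has $w^{-d}$ parameters and error $w^{1-d}/n$.
\item[2)] The same layer is a mixture, over the seed, of contributions of single paths. On a cube of side $h=w^{1/s}$ a path is a polynomial to accuracy $w$, and only a fraction $h$ of the paths approach the graph of $t$ above this cube. This bounds a weighted $\ell^1$ norm of the layer, and the sparse fit has error $w^{1-\kappa/2}/\sqrt n$.
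\end{itemize}
The two errors meet at $w=n^{-1/(2d-\kappa)}$, where both equal $n^{-\rho_2}$.

For the lower bound, we create $w^{-d}$ bumps in $F$ by slightly bending affine paths. Contributions from different slopes cancel away from each bump. Above a cube of side $h$, a path meets $(h/w)^{d-1}$ bumps. With random signs, each bump can therefore have height $w(h/w)^{-(d-1)/2}$, whose square is again $n^{-\rho_2}$.

\medskip
\textbf{Comments on the threshold.} We have $\rho_1\le\rho_2$ if and only if
\[
2(d-1)s^2-d(d+1)s+d(d-1)\le0 .
\]
For $d=1$ this always holds. For $d\ge2$ and $s\ge1$ it means $s\le s_d$, where
\[
s_d:=\frac{d(d+1)+\sqrt{d^2(d+1)^2-8d(d-1)^2}}{4(d-1)} .
\]
One has $s_2=(3+\sqrt5)/2$, $s_d>d/2$, and $s_d-d/2\to0$ as $d\to\infty$. Up to $s_d$, the quantile has the same exponent as the mean. Above $s_d$ it is polynomially harder: the exponent for the mean tends to $1$ as $s\to\infty$, while $\rho$ tends to $\frac12+\frac1{2d}$.

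\section{Examples}\label{sec:ex}

\subsection{Affine codes}

For affine paths, which form the random coefficient model, the minimax rate is $n^{-1/2-1/(2d)}$ up to logarithms. The next proposition shows that three usual routes cannot lead to this rate: smoothness of the target, linear smoothing, and integration of a uniform pointwise bound. Put $\tau:=\min(\alpha,1-\alpha)/8$.

\begin{proposition}\label{prop}
Let $X$ be uniform, and let $L$ and $n$ be large enough in terms of $(d,\alpha)$.
\begin{itemize}
\item[(i)] Let $\vartheta:\R\to\R$ be $\frac14$-Lipschitz and supported in $[-2\tau,2\tau]$, and let $u\in\R^d$ satisfy $\sum_i|u_i|\le\tau$. Then some code in $\mathcal G(\infty,d,L)$ has $\theta^*(x)=\vartheta(u\cdot x)$.
\item[(ii)] Let $\widetilde F(x)=W_0(x)+\sum_{i=1}^nW_i(x)\one_{Y_i\le0}$, where the functions $W_i\in L^2(\lambda)$ depend only on $X_1,\dots,X_n$. Then $\sup_{\mathcal G(\infty,d,L)}\E\|\widetilde F-F(\cdot,0)\|^2\ge c\,n^{-2/(2+d)}$.
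\item[(iii)] For every $z\in[0,1]^d$ and every estimator, $\sup_{\mathcal G(\infty,d,L)}\E(\widetilde\theta(z)-\theta^*(z))^2\ge c\,n^{-2/(1+d)}$.
\end{itemize}
\end{proposition}

Statement (ii) covers nearest neighbors, kernels and local polynomials with any deterministic tuning. By contrast, the proof of Theorem~\ref{thm:up} shows that our $\widehat F_0$ estimates $F(\cdot,0)$ at the rate $n^{-1/2-1/(2d)}$, up to logarithms.

\subsection{Dimensions 2, 5 and 10}

The table gives the exponent of $1/n$ in the integrated squared error. The bound of \cite{source} is proved under a Lipschitz condition on the conditional laws and makes no use of the paths. The column $s=1$ is also what the regularity of $\theta^*$ alone yields for any $s$.

\begin{center}
\begin{tabular}{|c||c|c|c|c|c|}
\hline
$d$ & bound of \cite{source} & $s=1$ & $s=2$ & $s=5$ & affine\\
\hline
2 & 0.33 & 0.50 & 0.67 & 0.74 & 0.75\\
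5 & 0.17 & 0.29 & 0.44 & 0.57 & 0.60\\
10 & 0.09 & 0.17 & 0.29 & 0.50 & 0.55\\
\hline
\end{tabular}
\end{center}

\section{Conclusion and perspectives}

We have determined, up to logarithms, the minimax integrated error for a conditional quantile of a code with H\"older paths, in every dimension and for every $s\ge1$. The smoothness of the paths can be exploited although no path is observed twice and the quantile itself is not smooth.

The exact powers of the logarithm remain open. So does the design of a practical algorithm. In Theorem~\ref{thm:up} the regressions are convex programs with polynomially many variables, but the degree of the polynomial grows quickly with $d$ and $q$, and we have run no simulations. It would also be interesting to know the rate when Assumption A2 is dropped.

\appendix

\section{Technical lemmas and proofs}\label{app:proofs}

\subsection{Technical lemmas and notation}

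Write $[u]_v=\max(-v,\min(u,v))$. In the first two lemmas, $(X_i,Z_i)$ are independent copies of a pair $(X,Z)$ such that $X$ satisfies A1 and
\[
|Z|\le1,\qquad \E\big(|Z|\,\big|\,X\big)\le v\le1 .
\]
We set $T(x)=\E(Z\mid X=x)$. Then $|T|\le v$ and $\operatorname{Var}(Z\mid X)\le v$. Minimizers are always chosen measurably.

\begin{lemma}[{\cite[Theorems 11.3 and 7.1]{gkkw}}]\label{lem:ls}
\leavevmode
\begin{itemize}
\item[1)] Let $\widehat f$ be a least squares fit to $m$ observations in a linear space $\mathcal S$. Then
\[
\E\big\|[\widehat f]_v-T\big\|^2\le C\Big(\inf_{f\in\mathcal S}\|f-T\|^2+\frac{v\,(1+\log m)\dim\mathcal S}{m}\Big).
\]
\item[2)] Let $\widehat f_1,\dots,\widehat f_M$ be estimators bounded by $1$, and let $\widehat T$ be the one with the least squared error on $m$ further observations. Then
\[
\E\|\widehat T-T\|^2\le C\Big(\min_i\E\|\widehat f_i-T\|^2+\frac{1+\log M}{m}\Big).
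\]
\end{itemize}
\end{lemma}

The cited statements hold in $L^2(\P_X)$ with universal constants, and A1 transfers them to $L^2(\lambda)$.

A \emph{dictionary} is a finite family of functions $\phi$ with $|\phi|\le2$, together with lengths $\ell(\phi)\ge1$ such that $\sum_\phi e^{-\ell(\phi)}\le1$. Define
\begin{equation}\label{weights}
p(\phi):=\sqrt{\frac{v\,\ell(\phi)}m}\,\|\phi\|+\frac{\ell(\phi)}m,\qquad
\mathcal B_R:=\Big\{\sum_\phi c_\phi\phi:\ \sum_\phi|c_\phi|\,p(\phi)\le R\Big\}.
\end{equation}
The next lemma is a version of the standard slow-rate bound for $\ell^1$-constrained regression which keeps track of $v$.

\begin{lemma}\label{lem:l1}
Let $\Gamma(u,z)=2\int_0^u([y]_v-z)\,dy$, and let $\widehat f$ minimize the convex function $f\mapsto\sum_{i\le m}\Gamma(f(X_i),Z_i)$ on $\mathcal B_R$. Then
\[
\E\big\|[\widehat f]_v-T\big\|^2\le C\Big(\inf_{f\in\mathcal B_R}\|f-T\|^2+R\Big).
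\]
\end{lemma}

\begin{proof}
Let $\mathcal R(f)=\E\,\Gamma(f(X),Z)$ and let $\mathcal R_m$ be its empirical version. Since $\Gamma$ is affine in $z$,
\[
\mathcal R(f)-\mathcal R(T)=\E\Big[2\int_{T(X)}^{f(X)}\big([y]_v-T(X)\big)\,dy\Big].
\]
As $|T|\le v$, the bracket lies between $([f]_v-T)^2(X)$ and $(f-T)^2(X)$. Moreover $\E\mathcal R(\widehat f)\le\mathcal R(f)+\E\sup_{\mathcal B_R}(\mathcal R-\mathcal R_m)$ for every $f\in\mathcal B_R$. It remains to bound the last term by $CR$.

The map $\Gamma(\cdot,Z_i)$ vanishes at $0$ and is $2S_i$-Lipschitz, where $S_i=v+|Z_i|$. By symmetrization and the contraction principle \cite[Theorem 4.12]{lt}, with independent signs $\sigma_i$,
\[
\E\sup_{\mathcal B_R}(\mathcal R-\mathcal R_m)\le8R\;\E\max_\phi\frac{|U_\phi|}{p(\phi)},\qquad U_\phi:=\frac1m\sum_{i\le m}\sigma_iS_i\phi(X_i).
\]
The summands are centered, bounded by $4$, and have variance at most $4Lv\|\phi\|^2$. For $u\ge1$, Bernstein's inequality gives
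\[
\P\big(|U_\phi|>Cu\,p(\phi)\big)\le2e^{-u\ell(\phi)}\le2e^{1-u}e^{-\ell(\phi)} .
\]
Summing over $\phi$ and integrating in $u$ bounds the expected maximum by a constant.
\end{proof}

\begin{lemma}\label{lem:fano}
Let $N\ge40$ and let $\Omega\subset\{-1,1\}^N$ have at least $2^{N-1}$ elements. To each $\omega\in\Omega$ attach a law $P_\omega$ of $(X,Y)$ with quantile function $\theta_\omega$. Suppose that, for some law $P_0$ and all $\omega,\omega'\in\Omega$,
\[
\chi^2(P_\omega,P_0)\le\frac N{32n},\qquad\|\theta_\omega-\theta_{\omega'}\|^2\ge\Delta^2\,\frac{\#\{i:\omega_i\ne\omega'_i\}}N .
\]
Then every estimator has risk at least $\Delta^2/32$ under some $P_\omega$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, a Hamming ball of radius $N/4$ has at most $2^Ne^{-N/8}$ points. A maximal $N/4$-separated subset of $\Omega$ thus has at least $e^{N/8}/2$ points, and their quantile functions are $\Delta/2$ apart. The Kullback--Leibler divergence of $P_\omega^{\otimes n}$ from $P_0^{\otimes n}$ is at most $N/32$. By Fano's inequality \cite[Chapter 2]{tsy}, any test between these points errs with average probability at least $1-\frac{N/32+\log2}{N/8-\log2}\ge\frac12$. When the minimum distance test errs, the estimation error is at least $\Delta/4$.
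\end{proof}

\subsection{Definition of the estimator and reduction to one layer}\label{app:est}

Since $|\theta^*|\le L$, it suffices to prove the upper bounds for $n$ larger than a constant. Set
\[
I=\lceil2L^3\log n\rceil,\qquad m=\lfloor n/(2I)\rfloor,\qquad J=\lceil\log_2n\rceil,\qquad w_j=2^{-j}.
\]
Each step of \eqref{algo} uses $2m$ fresh observations. The map $\Pi$ is the projection in $L^2(\lambda)$ on a closed convex set $\Lambda$. For $t\in\Lambda$ we also define approximations $t_j$.
\begin{itemize}
\item Under A4, $\Lambda$ is the set of functions bounded by $L$, so that $\Pi f=[f]_L$, and $t_j=t$.
\item Under A5, $\Lambda$ is the set of $dL$-Lipschitz functions bounded by $L$. On each dyadic cube $Q$ of side $w_j$, $t_j$ equals the value of $t$ at the lowest corner $x_Q$ of $Q$.
\end{itemize}
In both cases $|t_j-t|\le Cw_j$ and $\theta^*\in\Lambda$. Indeed, under A5 the paths are $dL$-Lipschitz, and the inequality $g(x)\le g(x')+dL|x-x'|$ passes to quantiles.

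Fix $t\in\Lambda$ and let $\Phi$ be the standard normal distribution function. For $0\le j\le J$, define the layers
\[
\psi_j(x,y):=\Phi\Big(\frac{t_j(x)-y}{w_j}\Big)-\Phi\Big(\frac{t_{j-1}(x)-y}{w_{j-1}}\Big),\qquad T_j(x):=\E\,\psi_j(x,g(x)),
\]
where the second term of $\psi_j$ is omitted for $j=0$. Note that $|\psi_j|\le1$. For a function $f$, write $\psi_j[f]$ for $x\mapsto\psi_j(x,f(x))$. We use the random envelope
\[
E_j(x):=\exp\big(-|g(x)-t(x)|/w_j\big),\qquad\text{for which}\quad\E E_j(x)\le2Lw_j\quad\text{by A2.}
\]

\begin{lemma}\label{lem:layer}
\leavevmode
\begin{itemize}
\item[1)] $|\psi_j[g]|\le CE_j$. Hence $\E|\psi_j(x,g(x))|\le v_j:=\min(1,C_1w_j)$, where $C_1$ depends only on $L$ under A4, and only on $(d,L)$ under A5.
\item[2)] If $k\ge j$ and $\sup_x|f(x)-g(x)|\le C_0w_k$, then $|\psi_j[f]-\psi_j[g]|\le C(w_k/w_j)E_j$, with $C$ depending also on $C_0$.
\item[3)] $\big|\sum_{j=0}^JT_j(x)-F(x,t(x))\big|\le C/n$.
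\end{itemize}
\end{lemma}

\begin{proof}
Put $u=(t(x)-y)/w_j$. For $j\ge1$ we have $\psi_j=\Phi(u+a)-\Phi(u/2+a')$ with $|a|,|a'|\le C$. The Gaussian tails give $|\psi_j|\le Ce^{-|u|}$ and $w_j|\partial_y\psi_j|\le Ce^{-|u|}$. For $j=0$ the second bound is unchanged, and the first holds for $|y|\le L$ because $|u|\le2L$. This gives 1). It also gives 2), by the mean value theorem, since $u$ varies by at most $C_0$ between $y=g(x)$ and $y=f(x)$. Finally the sum in 3) telescopes to $\E F(x,t_J(x)+w_J\xi)$ with $\xi$ standard normal, and $F(x,\cdot)$ is $L$-Lipschitz.
\end{proof}

For each $j$ we regress $Z=\psi_j(X,Y)$ on $X$, with $v=v_j$. The \emph{candidates} are computed on the first $m$ observations of the block. They are the clipped estimators of Lemma~\ref{lem:l1} for $R=2^i$, $|i|\le J$, with the following dictionary.
\begin{itemize}
\item Under A4, let $\mathcal N_k$ be a $w_k$-net of $\mathcal F$ as in that assumption. Generation $j$ of the dictionary consists of the $\psi_j[f]$ with $f\in\mathcal N_j$. For $j<k\le J$, generation $k$ consists of the $\psi_j[f]-\psi_j[f']$ with $f\in\mathcal N_k$ and $f'\in\mathcal N_{k-1}$. Generation $k$ has length $\ell=3Vw_k^{-D}$. Then $\sum e^{-\ell}\le\sum_{k\ge0}e^{-4^k}<1$.
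\item Under A5, let $\mathcal P$ be the set of polynomials $\sum_{|\gamma|\le q}a_\gamma(x-z)^\gamma$, where $\gamma$ is a multi-index of total degree $|\gamma|$, $a_\gamma\in w_J\mathbb Z\cap[-L,L]$ and $z\in w_J\mathbb Z^d\cap[0,1]^d$. The dictionary consists of the functions $\one_Q\psi_j[P]$ and $\one_Q(\psi_j[P]-\psi_j[P'])$, where $P,P'\in\mathcal P$ and $Q$ is a dyadic cube of side at least $w_J$. Its size is at most $n^C$. All lengths equal the logarithm of this size, so $\ell\le CJ$.
\end{itemize}
Under A5 we add the candidates of Lemma~\ref{lem:ls}, 1) for the spaces $\mathcal S_i$, $0\le i\le J$, of piecewise polynomials of degree at most $qJ$ on the dyadic cubes of side $w_i$. Note that $\dim\mathcal S_i\le CJ^dw_i^{-d}$.

Let $\widehat T_j$ be the candidate selected on the other $m$ observations, as in Lemma~\ref{lem:ls}, 2). In \eqref{algo} we take $\widehat F_i=\sum_{j=0}^J\widehat T_j$, computed with $t=\theta_i$.

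\begin{lemma}\label{lem:red}
Let $\Delta^2\ge J/m$. Suppose that for every $t\in\Lambda$ and every $j\le J$, some candidate estimates $T_j$ with risk at most $\Delta^2$. Then $\E\|\widehat\theta-\theta^*\|^2\le CJ^2\Delta^2$.
\end{lemma}

\begin{proof}
There are at most $3J+2$ candidates per layer. Conditionally on $\theta_i$, Lemmas~\ref{lem:ls} and~\ref{lem:layer} and Minkowski's inequality give
\[
\E\big\|\widehat F_i-F(\cdot,\theta_i(\cdot))\big\|^2\le CJ^2\Delta^2 .
\]
For $|y|\le L$, A2 and A3 give $F(x,y)-\alpha=a\,(y-\theta^*(x))$ for some $a\in[1/(2L^2),L]$. Hence
\[
\big|y-L^{-1}(F(x,y)-\alpha)-\theta^*(x)\big|\le\Big(1-\frac1{2L^3}\Big)|y-\theta^*(x)| .
\]
The map $\Pi$ is $1$-Lipschitz and fixes $\theta^*$. So $e_i=(\E\|\theta_i-\theta^*\|^2)^{1/2}$ satisfies $e_{i+1}\le(1-\frac1{2L^3})e_i+CJ\Delta$, and $e_I\le L/n+CJ\Delta$.
\end{proof}

Both upper bounds use the following decomposition. Let $\delta\in[m^{-1/2},1]$ be a target accuracy, and let $K\le J$ be the integer with $\delta/2<w_K\le\delta$. If $j\ge K$, every candidate is within $2v_j\le C\delta$ of $T_j$, so \emph{only the layers $j<K$ need attention}. Let $g_k$, $0\le k\le K$, be random functions with finitely many possible values such that $\sup_x|g_k-g|\le C_0w_k$. Put
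\[
\phi_j=\psi_j[g_j],\qquad\phi_k=\psi_j[g_k]-\psi_j[g_{k-1}]\quad(j<k\le K),\qquad\overline T_j=\E\,\psi_j[g_K]=\sum_{k=j}^K\E\phi_k .
\]
By Lemma~\ref{lem:layer},
\begin{equation}\label{chain}
|\phi_k|\le C\,\frac{w_k}{w_j}\,E_j,\qquad\quad|\overline T_j-T_j|\le C\,\frac{w_K}{w_j}\,\E E_j\le C\delta .
\end{equation}

\subsection{Proof of Theorem \ref{thm:gen}: arbitrary paths}

If $V>m$ the bound is trivial. Otherwise take $\delta=(V/m)^{1/(2+D)}$ and let $g_k$ be a point of $\mathcal N_k$ nearest to $g$. Then $\phi_k$ is a random element of generation $k$ of the dictionary. Its expectation is a convex combination of such elements, so $\overline T_j\in\mathcal B_R$ as soon as $R\ge\sum_k\E\,p(\phi_k)$.

By \eqref{chain} and $E_j^2\le E_j$, we have $\E\|\phi_k\|\le Cw_k/\sqrt{w_j}$. The factor $\sqrt{v_j}$ in \eqref{weights} cancels the dependence on $j$:
\[
\E\,p(\phi_k)\le Cw_k^{1-D/2}\sqrt{\frac Vm}+3w_k^{-D}\,\frac Vm\le C\delta^2 ,
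\]
because $D\ge2$ and $w_k\ge\delta/2$. Thus $\overline T_j\in\mathcal B_R$ for a candidate radius $R\le CJ\delta^2$. By Lemma~\ref{lem:l1} and \eqref{chain}, Lemma~\ref{lem:red} applies with $\Delta^2=CJ\delta^2$. Since $m\ge cn/J$, the risk is at most $CJ^3(JV/n)^{2/(2+D)}$. \qed

\subsection{Proof of Theorem \ref{thm:up}: H\"older paths}

Take $\delta^2=m^{-\rho}$ and $w_*=m^{-1/(2d-\kappa)}$. The inequalities $\rho\le\rho_1$ and $\rho\le\rho_2$ give
\begin{equation}\label{balance}
\frac{\delta^{-d/s}}m\le\delta^2,\qquad\quad\frac{w_*^{1-d}}m=\frac{w_*^{1-\kappa/2}}{\sqrt m}=m^{-\rho_2}\le\delta^2 .
\end{equation}
Let $h_k=2^{-\lceil k/s\rceil}$, so that $w_k^{1/s}/2\le h_k\le w_k^{1/s}$ and $h_k\ge w_k$. On each dyadic cube $Q$ of side $h_k$, let $g_k$ be the Taylor polynomial of $g$ at $x_Q$ of degree $\lceil s\rceil-1$ (degree $1$ if $s=\infty$), with coefficients rounded towards zero to $w_J\mathbb Z$. These polynomials belong to $\mathcal P$, and $\sup_x|g_k-g|\le C_0w_k$. Fix $j<K$ and write $w=w_j>\delta$.

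\subsubsection*{Wide layers: $w\ge w_*$}

Let $i\le J$ be such that $w_i=\min(w,h_K)$. On a dyadic cube of side $w_i$, the functions $t_j$ and $t_{j-1}$ are constant, and $g_K$ is a polynomial of degree at most $q$ with oscillation at most $dLw+2C_0w_K\le Cw$. On this cube, each term of $\psi_j[g_K]$ therefore has the form $\Phi(u+P(x))$, where $u\in\R$, $\deg P\le q$ and $|P|\le C$.

Fourier inversion gives $\sup|\Phi^{(J+1)}|\le\E|\xi|^J\le\sqrt{2^JJ!}$ for $\xi$ standard normal. The Taylor expansion of $\Phi$ at $u$ to order $J$ thus approximates $\Phi(u+P)$ by a polynomial of degree at most $qJ$, with error at most $C^{J+1}/\sqrt{J!}\le C'/n$. Taking expectations and using \eqref{chain}, we see that $T_j$ is within $C\delta$ of $\mathcal S_i$. By Lemma~\ref{lem:ls} and \eqref{balance}, the corresponding candidate has risk at most
\[
C\delta^2+CJ^{d+1}\,\frac{w\,(w^{-d}+\delta^{-d/s})}m\le CJ^{d+1}\delta^2 .
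\]

\subsubsection*{Thin layers: $\delta<w<w_*$}

For $j\le k\le K$, write $\phi_k=\sum_Q\one_Q\phi_k$, where $Q$ runs over the $h_k^{-d}$ dyadic cubes of side $h_k$. Each $\one_Q\phi_k$ is a random element of the dictionary. Hence $\overline T_j\in\mathcal B_R$ as soon as $R\ge\sum_k\sum_Q\E\,p(\one_Q\phi_k)$.

Fix $k$ and $Q$. Put $b=h_k+w$ and $G_Q=|g(x_Q)-t(x_Q)|$. Both $g$ and $t$ are $dL$-Lipschitz, so $|g-t|\ge G_Q-2dLb$ on $Q$. Since $b\ge w$, it follows that on $Q$
\[
E_j\le E_j^{1/2}\,e^{-|g-t|/(2b)}\le C\,E_j^{1/2}\,e^{-G_Q/(2b)} .
\]
Assumption A2 gives $\E e^{-G_Q/b}\le2Lb$. By \eqref{chain} and the Cauchy--Schwarz inequality,
\[
\E\|\one_Q\phi_k\|\le C\,\frac{w_k}w\,\big(\E e^{-G_Q/b}\big)^{1/2}\Big(\int_Q\E E_j\,d\lambda\Big)^{1/2}\le C\,\frac{w_k}{\sqrt w}\,\sqrt{(h_k+w)\,h_k^d}\,.
\]
Summing over $Q$ and using $v_j\le Cw$ and $\ell\le CJ$, we obtain
\begin{equation}\label{thin}
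\sum_Q\E\,p(\one_Q\phi_k)\le CJ\bigg(\frac{w_k^{1-\kappa/2}}{\sqrt m}+\frac{\sqrt w\;w_k^{1-d/(2s)}}{\sqrt m}+\frac{w_k^{-d/s}}m\bigg).
\end{equation}
A power function on an interval is largest at an endpoint. Since $\kappa\le d/s$, \eqref{balance} gives for all $a\in[\delta/2,w_*]$
\[
\frac{a^{1-\kappa/2}}{\sqrt m}\le\frac{w_*^{1-\kappa/2}+C\delta^{1-d/(2s)}}{\sqrt m}\le C\delta^2 .
\]
This bounds the first term in the parentheses of \eqref{thin}. For the second, $w_k\in[\delta/2,w]$ and $s\ge1$ give
\[
\sqrt w\;w_k^{1-d/(2s)}\le w^{3/2-d/(2s)}+C\delta^{1-d/(2s)}\le w^{1-\kappa/2}+C\delta^{1-d/(2s)},
\]
so it is also at most $C\delta^2$. The third is at most $C\delta^2$ by \eqref{balance}. Summing over $k$ shows that $\overline T_j\in\mathcal B_R$ for a candidate radius $R\le CJ^2\delta^2$. By Lemma~\ref{lem:l1}, this candidate has risk at most $CJ^2\delta^2$.

\medskip
Lemma~\ref{lem:red} now applies with $\Delta^2=CJ^{d+1}\delta^2$. The risk is at most $CJ^{d+3}m^{-\rho}\le CJ^{d+4}n^{-\rho}$. The value of $s$ was used only in the analysis. \qed

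\subsection{Proof of Theorem \ref{thm:low}: lower bound}\label{app:low}

Throughout, $X$ is uniform and $A$ is uniform on $[-\alpha,1-\alpha]\supset[-8\tau,8\tau]$. Let $\chi:\R^d\to[0,1]$ be smooth, supported in $(0,1)^d$ and equal to $1$ on $[\frac14,\frac34]^d$. When $1/h$ is an integer, we partition $[0,1]^d$ into cubes $Q$ of side $h$ and write $\chi_Q$ for $\chi$ rescaled to $Q$. Any sum $\sum_Qa_Q\chi_Q$ with $|a_Q|\le h^s$ has $s$-H\"older norm at most $C$.

We shall check A2 and A3 through the following sufficient condition, valid for $L\ge1/(2\tau)$:
\begin{equation}\label{suff}
\text{the density of }g(x)\text{ is at most }2,\text{ it is at least }\tfrac12\text{ on }[-5\tau,5\tau],\text{ and }|\theta^*(x)|\le\tau .
\end{equation}

\subsubsection*{The exponent $\rho_1$, for $s<\infty$}

Let $\varphi$ be smooth and supported in $[-\tau,\tau]$, with $\varphi(0)=1$. For signs $\omega=(\omega_Q)$, put $\theta_\omega=h^s\sum_Q\omega_Q\chi_Q$ and $g(x)=A+\theta_\omega(x)\varphi(A)$. For small $h$, the map $A\mapsto g(x)$ is an increasing diffeomorphism of $[-\alpha,1-\alpha]$. So the quantile function is $\theta_\omega$, and the conditional density is $1+O(h^s)$ on this interval. Thus A5 and \eqref{suff} hold, and the $\chi^2$ divergence from the code $g=A$ is at most $Ch^{2s}$. Lemma~\ref{lem:fano} applies with $N=h^{-d}$, $\Delta^2=ch^{2s}$ and $h$ a small multiple of $n^{-1/(2s+d)}$. It gives the bound $cn^{-\rho_1}$.

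If $s=1$ then $\rho=\rho_1$, and if $s=\infty$ then $\rho=\rho_2$. It therefore remains to prove the bound $cn^{-\rho_2}/\log n$ for $s\in(1,\infty]$.

\subsubsection*{The exponent $\rho_2$: construction}

Let $B\in\R^d$ be independent of $A$, with a smooth even density supported in $\{\tau\le\sum_i|b_i|\le2\tau\}$. Let $\zeta$ be the derivative of order $d+2$ of a smooth function supported in $(0,2)$, chosen so that $\zeta(1)=1$. Define
\[
G(u,y):=\E\,\zeta(y-B\cdot u),\qquad u\in\R^d,\ y\in\R .
\]
Integrating by parts $d+2$ times in the coordinate of $B$ for which $|u_i|=|u|$, we bound $G$ and $\partial_yG$ by $C(1+|u|)^{-d-2}$. Both vanish when $|y|>2+|u|$. Hence
\begin{equation}\label{decay}
|G(u,y)|+|\partial_yG(u,y)|\le C\,(1+|u|+|y|)^{-d-2}.
\end{equation}
The function $G_0(u):=G(u,1)-G(u,-1)$ is continuous and $G_0(0)=1$. By \eqref{decay} we can fix $c_2\in(0,1)$ and $C_2>2$ such that
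\begin{equation}\label{dom}
G_0(u)\ge\frac34\quad\text{and}\quad\sum_{k\in\mathbb Z^d\setminus\{0\}}|G_0(u+C_2k)|\le\frac14\qquad\text{whenever }|u|\le c_2 .
\end{equation}

Let $w\le\tau$ be small and $h=1/\lfloor w^{-1/s}\rfloor$. Then $w^{1/s}\le h\le2w^{1/s}$, and $h/w\to\infty$ as $w\to0$. If $s=\infty$ there is a single cube $Q$, and we take $\chi_Q\equiv1$. Let $\mathcal Z_Q$ be the set of points of $C_2w\mathbb Z^d$ in the cube of side $h/3$ concentric with $Q$. The set $\mathcal Z=\bigcup_Q\mathcal Z_Q$ has $N\asymp w^{-d}$ points. For $\omega\in\{-1,1\}^{\mathcal Z}$ put
\[
S_Q^\omega(a,b):=\sum_{z\in\mathcal Z_Q}\omega_z\,\zeta'\Big(\frac{a+b\cdot z}w\Big).
\]

Let $(a,b)$ be in the support of $(A,B)$. Some coordinate of $b$ has modulus at least $\tau/d$, and each lattice line in that direction carries a bounded number of nonzero terms. So the sum has at most $C(h/w)^{d-1}$ nonzero terms. It is also $Cw^{-d-1}$-Lipschitz in $(a,b)$. Take $\omega$ uniform and apply Hoeffding's inequality, with a union bound over the cubes $Q$ and over a $w^{d+1}$-net of the support. There are at most $w^{-C}$ events in this union. We obtain a set $\Omega$, containing at least half of the sign vectors, on which
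\[
\sup_{Q,a,b}|S_Q^\omega(a,b)|\le C_3\sqrt{(h/w)^{d-1}\log(1/w)}=:\frac1\eta .
\]
Note that $\eta^2\asymp w^{d-1-\kappa}/\log(1/w)$, which tends to $0$ with $w$.

For $\omega\in\Omega$, define the code
\[
g(x)=A+B\cdot x+w\sum_Q\xi_Q\,\chi_Q(x),
\]
where, given $(A,B)$, the $\xi_Q\in\{-1,1\}$ are independent with means $\eta S_Q^\omega(A,B)\in[-1,1]$. The seed is $(A,B,(\xi_Q))$. Assumption A5 holds with a constant independent of $w$, because $w\le h^s$ if $s<\infty$ and the paths are affine if $s=\infty$. We write $F_\omega$, $f_\omega$, $\theta_\omega$ and $P_\omega$ for the conditional distribution function, the conditional density, the quantile function and the law of $(X,Y)$. The index $0$ refers to the code in which all the $\xi_Q$ have conditional mean zero.

\subsubsection*{The exponent $\rho_2$: conditional laws}

We have $f_0\le1$. For $|y|\le5\tau$, symmetry gives $F_0(x,y)=\alpha+y$ and $f_0(x,y)=1$. The function $a\mapsto\zeta'((a+B\cdot z)/w)$ is supported in $[-4\tau,4\tau]$, where $A$ has density $1$. Integrating first in $A$, we get for all $y$
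\[
\E\Big[\zeta'\Big(\frac{A+B\cdot z}w\Big)\one_{A+B\cdot x\le y}\Big]=w\,G\Big(\frac{x-z}w,\frac yw\Big).
\]
For $x\in Q$, conditioning on $\xi_Q$ then yields the exact formula
\begin{equation}\label{exact}
F_\omega(x,y)-F_0(x,y)=\frac{\eta w}2\sum_{z\in\mathcal Z_Q}\omega_z\Big[G\Big(\frac{x-z}w,\frac yw-\chi_Q(x)\Big)-G\Big(\frac{x-z}w,\frac yw+\chi_Q(x)\Big)\Big].
\end{equation}
The right-hand side vanishes for $|y|>3w+2\tau$, hence for $|y|>5\tau$. Summing \eqref{decay} over the lattice gives
\[
|F_\omega-F_0|\le C\eta w,\qquad\quad|f_\omega-f_0|(x,y)\le\frac{C\eta}{1+|y|/w}.
\]
For small $w$, condition \eqref{suff} follows, so the code belongs to $\mathcal G(s,d,L)$. Since $f_0=1$ wherever $f_\omega\ne f_0$, we also get
\begin{equation}\label{chi}
\chi^2(P_\omega,P_0)\le C\eta^2w .
\end{equation}

Let $z\in\mathcal Z_Q$ and $|x-z|\le c_2w$. Then $\chi_Q(x)=1$, and \eqref{exact} and \eqref{dom} give $\omega_z(\alpha-F_\omega(x,0))\ge\eta w/4$. Since $f_\omega\le2$, this implies $\omega_z\theta_\omega(x)\ge\eta w/8$. These neighborhoods of the points $z$ are disjoint, and each has volume at least $c/N$. The separation condition of Lemma~\ref{lem:fano} therefore holds with $\Delta^2=c\eta^2w^2$.

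By \eqref{chi}, the divergence condition holds as soon as $n\eta^2w^{d+1}\asymp nw^{2d-\kappa}/\log(1/w)$ is small enough. This is the case for $w=n^{-1/(2d-\kappa)}$ and $n$ large. Then
\[
\Delta^2\asymp\frac{w^{d+1-\kappa}}{\log n}=\frac{n^{-\rho_2}}{\log n},
\]
which completes the proof. \qed

\subsection{Proof of Proposition \ref{prop}: affine codes}

Let $H_0$ be the distribution function of $A$. Let $A'$ take values in $[-\alpha,1-\alpha]$, with distribution function $H$ and density at most $2$. Consider the code equal to $A+u\cdot x$ or to $A'-u\cdot x$, each with probability $\frac12$. Then
\[
F(x,y)=\tfrac12H_0(y-u\cdot x)+\tfrac12H(y+u\cdot x),
\]
and the two density conditions in \eqref{suff} hold. Note that $|\vartheta|\le\tau/2$ for $\vartheta$ as in (i).

\medskip
(i) Define $H$ by $H(y+\vartheta(y))=H_0(y-\vartheta(y))$. Its density is at most $5/3$, and $H=H_0$ outside $[-2\tau,2\tau]$. Since $H_0(a)+H_0(-a)=2\alpha$ for $|a|\le8\tau$, we get $F(x,\vartheta(u\cdot x))=\alpha$.

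\medskip
(ii) Taking instead $H=H_0+2\vartheta$ gives $F(x,0)=\alpha+\vartheta(u\cdot x)$ and $|\theta^*|\le\tau$. For $k\in\{1,\dots,M\}^d$, the functions $e_k(x)=\sqrt2\cos(2\pi k\cdot x)$ are orthonormal. Choose $u=\tau k/\sum_ik_i$, and for $\vartheta$ a cosine multiplied by a cutoff equal to $1$ on $[-\tau,\tau]$. This realizes $F(\cdot,0)=\alpha\pm ae_k$ with $a=c/M$.

We average the risk over these $2M^d$ codes, conditionally on the inputs, as in the classical argument for linear estimators \cite{dlm}. Put $m_k=\sum_{i\ge1}e_k(X_i)\langle W_i,e_k\rangle$. The squared bias, averaged over the sign, is at least $a^2(1-m_k)^2$. The variance is at least $c\sum_{i\ge1}\|W_i\|^2$. By the Cauchy--Schwarz and Bessel inequalities, $\sum_km_k^2\le2n\sum_{i\ge1}\|W_i\|^2$. The average risk is thus at least
\[
\sum_k\Big(\frac{a^2}{M^d}(1-m_k)^2+\frac cn\,m_k^2\Big)\ge\frac12\min\Big(a^2,\frac{cM^d}n\Big).
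\]
It remains to take $M=\lceil n^{1/(2+d)}\rceil$.

\medskip
(iii) Use the construction of Appendix~\ref{app:low} with $s=\infty$, $\mathcal Z=\{z\}$, and $\eta$ a small constant. The two codes $\omega_z=\pm1$ satisfy \eqref{suff}. By \eqref{exact}, $\omega_z\theta_\omega(z)\ge\eta w/4$. By \eqref{decay}, $\chi^2(P_\omega,P_0)\le Cw^{d+1}$. Le Cam's two-point bound \cite[Chapter 2]{tsy} with $w=cn^{-1/(1+d)}$ concludes. \qed

\section{Recap of the constants}\label{app:const}

\subsection{Constants of the model}
\begin{itemize}
\item $L$ is the common bound in A1--A5, and $(V,D)$ are the entropy parameters in A4.
\item $\kappa=(d-1)/s$, $\rho_1=2/(2+d/s)$, $\rho_2=(d+1-\kappa)/(2d-\kappa)$ and $\rho=\min(\rho_1,\rho_2)$.
\item $\tau=\min(\alpha,1-\alpha)/8$.
\end{itemize}

\subsection{Parameters of the algorithm and of the proofs}
\begin{itemize}
\item $I$ is the number of iterations, $2m$ the block size, and $q$ the degree of the local approximations of the paths.
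\item Layer $j\le J$ has width $w_j=2^{-j}$ and variance bound $v_j=\min(1,C_1w_j)$.
\item $\delta$ is the target accuracy and $w_*$ separates wide from thin layers. They appear only in the analysis.
\item In the lower bound, the bumps have spacing $C_2w$ and height of order $\eta w$.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{barron} Barron, A.R.: Approximation and estimation bounds for artificial neural networks. Machine Learning \textbf{14}, 115--133 (1994)

\bibitem{bfh} Beran, R., Feuerverger, A., Hall, P.: On nonparametric estimation of intercept and slope distributions in random coefficient regression. Ann. Statist. \textbf{24}, 2569--2592 (1996)

\bibitem{bg} Bhattacharya, P.K., Gangopadhyay, A.K.: Kernel and nearest-neighbor estimation of a conditional quantile. Ann. Statist. \textbf{18}, 1400--1415 (1990)

\bibitem{ckp} Carl, B., Kyrezi, I., Pajor, A.: Metric entropy of convex hulls in Banach spaces. J. London Math. Soc. \textbf{60}, 871--896 (1999)

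\bibitem{cfg} Chai, J., Fan, J., Gu, Y.: Neural generative distributional regression. arXiv:2605.02062 (2026)

\bibitem{chaudhuri} Chaudhuri, P.: Global nonparametric estimation of conditional quantile functions and their derivatives. J. Multivariate Anal. \textbf{39}, 246--269 (1991)

\bibitem{dlm} Donoho, D.L., Liu, R.C., MacGibbon, B.: Minimax risk over hyperrectangles, and implications. Ann. Statist. \textbf{18}, 1416--1437 (1990)

\bibitem{ehm} Elfverson, D., Hellman, F., M{\aa}lqvist, A.: A multilevel Monte Carlo method for computing failure probabilities. SIAM/ASA J. Uncertain. Quantif. \textbf{4}, 312--330 (2016)

\bibitem{gnr} Giles, M.B., Nagapetyan, T., Ritter, K.: Multilevel Monte Carlo approximation of distribution functions and densities. SIAM/ASA J. Uncertain. Quantif. \textbf{3}, 267--295 (2015)

\bibitem{gkkw} Gy\"orfi, L., Kohler, M., Krzy\.zak, A., Walk, H.: A Distribution-Free Theory of Nonparametric Regression. Springer (2002)

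\bibitem{hkm} Hoderlein, S., Klemel\"a, J., Mammen, E.: Analyzing the random coefficient model nonparametrically. Econometric Theory \textbf{26}, 804--837 (2010)

\bibitem{ktg} Kunkel, L., Trabs, M., Gneiting, T.: Minimax theory for distributional regression under a general class of multivariate scoring rules. arXiv:2612.00385 (2026)

\bibitem{source} Labopin-Richard, T., Gamboa, F., Garivier, A., Stenger, J.: Conditional quantile sequential estimation for stochastic codes. arXiv:1508.06505 (2015)

\bibitem{lt} Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer (1991)

\bibitem{pmk} Park, S., Moon, K.-S., Kim, H.: Minimax rates for conditional generative learning under Wasserstein loss. arXiv:2610.35490 (2026)

\bibitem{rm} Robbins, H., Monro, S.: A stochastic approximation method. Ann. Math. Statist. \textbf{22}, 400--407 (1951)

\bibitem{sx} Siegel, J.W., Xu, J.: Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. Found. Comput. Math. \textbf{24}, 481--537 (2024)

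\bibitem{stone77} Stone, C.J.: Consistent nonparametric regression. Ann. Statist. \textbf{5}, 595--620 (1977)

\bibitem{stone82} Stone, C.J.: Optimal global rates of convergence for nonparametric regression. Ann. Statist. \textbf{10}, 1040--1053 (1982)

\bibitem{review} Torossian, L., Picheny, V., Faivre, R., Garivier, A.: A review on quantile regression for stochastic computer experiments. arXiv:1901.07874 (2019)

\bibitem{tsy} Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer (2009)

\end{thebibliography}

\end{document}
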